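# A Sharp Step-size Threshold for Clarke Criticality of Decentralized Subgradient Methods with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nonsmooth nonconvex problems, decentralized subgradient methods with compression are known to approach the zeros of a sum of conservative fields. Such a point need not be critical for the objective. Zhang, Xiao and Liu asked whether random initialization rules out these spurious limits. We show that it does not, and we determine which step-sizes do. Let the learning rate be $\eta_k\asymp k^{-a}$ and the consensus step-size be $\theta_k\asymp k^{-b}$, with $a/2<b<a\le1$. For definable losses and nondegenerate unbiased compression, Clarke criticality is guaranteed if and only if $b\le 2a/3$. In that range, all cluster points of a bounded run are almost surely even Mordukhovich critical. For $b>2a/3$, on every network, the agents can converge to a noncritical point of a strongly convex quadratic objective. For contractive compression with error compensation and Gaussian gradient noise, the corresponding threshold is $b=0$.

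## 1 Introduction

We study $d\ge2$ agents on a connected undirected graph who jointly solve

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1d\sum_{i=1}^d f_i(x).\tag{DOP}$$

Agent $i$ holds the loss $f_i$ and sends compressed messages to its neighbors. The losses are locally Lipschitz and definable in an o-minimal structure. As with ReLU networks, they need not be Clarke regular.

Zhang, Xiao and Liu [1], building on their uncompressed analysis [2], proved convergence of a family of compressed methods in this setting. Suppose agent $i$ differentiates its loss through a conservative field $D_{f_i}$ [3]. Their conclusion is that every cluster point satisfies

$$0\in D_f(x):=\operatorname{conv}\Big(\frac1d\sum_i D_{f_i}(x)\Big).$$

This condition depends on how $f$ is split among the agents. For example, adding $|x|$ to one loss and subtracting it from another leaves $f$ unchanged but can create a zero of $D_f$. The concluding section of [1] asks whether random initialization almost surely excludes such spurious points and yields Clarke criticality.

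For a single agent, generic initial points and step-sizes suffice [4, 5, 6], because the iterates never land on a kink. Li and Hu [7] further showed that Gaussian noise prevents convergence to any prescribed point that is not Mordukhovich critical, whereas bounded noise may not.

On a network it is not enough to avoid the kinks. Agents on opposite sides of a kink produce an average direction that can be far from every subgradient of $f$, however small their disagreement is. The earlier decentralized analyses [8, 9] rely on regularity or a sum rule. The methods of [10, 11] obtain Goldstein stationarity through algorithms designed for that purpose. Quantization noise is known to help at saddle points of smooth problems [12], and an analogy between compression and randomized smoothing was noted in [13]. None of these works decides the question of [1].

### 1.1 Two decentralized methods with communication compression

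Let $X_k=[x_{1,k},\dots,x_{d,k}]$ collect the local variables and let $G_k$ collect the stochastic subgradients. For a mixing matrix $W$, put $Q=I-W$ and $A=W-\operatorname{Diag}(W)$. A compression operator $\mathsf C$ acts on each column. The basic method of [1] for unbiased compression extends QDGD [14]:

$$X_{k+1}=X_k-\theta_kX_kQ+\theta_kE_{k+1}A-\eta_kG_k,\qquad E_{k+1}=\mathsf C(X_k)-X_k.\tag{QSDGD+}$$

The basic method for contractive compression extends CHOCO-SGD [15]:

$$\hat X_{k+1}=\hat X_k+\gamma_k\mathsf C(X_k-\hat X_k),\qquad X_{k+1}=X_k-\theta_k\hat X_{k+1}Q-\eta_kG_k.\tag{CHOCO-SGD+}$$

We start both at an index $k_0\ge1$ and use

$$\eta_k=\eta_0k^{-a},\qquad\theta_k=\theta_0k^{-b},\qquad 0\le b<a\le1,\quad\eta_0,\theta_0>0.$$

The conditions of [1] allow every $b\in(a/2,a)$. Table 1 shows that the limits differ within this range.

| Method | Consensus exponent | Limit points |
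|---|---|---|
| QSDGD+, nondegenerate compression | $a/2<b\le2a/3$ | Mordukhovich critical (Theorem 4.5) |
| QSDGD+, any unbiased compression | $2a/3<b<a$ | can be spurious (Theorem 5.1) |
| CHOCO-SGD+, Gaussian gradient noise | $b=0$ | Mordukhovich critical (Theorem 4.5) |
| CHOCO-SGD+, with or without that noise | $0<b<a$ | can be spurious (Theorem 5.1) |

*Table 1. Summary of the results. The theorems give the exact hypotheses.*

The exponent $2/3$ has a simple interpretation. Compression noise and descent produce equal displacements after about $\theta_k^2/\eta_k^2$ iterations. In that time the network performs $\theta_k^3/\eta_k^2$ units of averaging. Spurious limits disappear when this amount stays bounded away from zero.

### 1.2 Contributions

- **A negative answer.** Random initialization does not give Clarke criticality in the framework of [1]. The failure occurs on every network, in every dimension, and for both kinds of compression.
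- **A general criterion.** Theorem 3.6 shows that true criticality holds when the consensus error is at most of the order of the scale on which noise competes with descent. The consensus error need not be negligible on that scale, so the criterion also covers the boundary case $b=2a/3$.
- **Exact thresholds.** Corollary 5.2 gives necessary and sufficient exponents for both methods. For QSDGD+, the bounded noise of the quantizer suffices and no perturbation is injected.

From [7] we take the space of limiting difference quotients, its definability, its invariant directions and the inherited slope bound. The escape argument there uses a lower bound on the subgradients that drive the iteration, and disagreement among agents destroys this bound. We instead construct a Lyapunov function by induction on the number of invariant directions. The induction is in the spirit of Federer's dimension reduction [16]. It uses perturbed Lyapunov functions [17], the averaging construction of sub-actions from ergodic optimization [18], and exponential drift estimates [19].

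### 1.3 Organization

Section 2 collects preliminaries. Section 3 proves the general criterion, and Section 4 applies it to the two methods. Section 5 proves that the thresholds are sharp, and Section 6 concludes. Two technical lemmas are proved in the appendix.

## 2 Preliminary

### 2.1 Notations and mixing matrix

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathbb B(x,r)$ for a closed ball. The constant $C$ may change from line to line. We put $\bar x_k=X_k\mathbf 1/d$ and $P_\perp=I-\mathbf 1\mathbf 1^\top/d$.

The matrix $W$ is symmetric and doubly stochastic, and its positive off-diagonal entries correspond to the edges. Thus the spectrum of $Q$ lies in $[0,2]$ and its kernel is spanned by $\mathbf 1$. Let $\lambda$ be its smallest positive eigenvalue. For $\theta\le1/2$, the matrix $I-\theta Q$ is doubly stochastic and contracts $\mathbf 1^\perp$ by the factor $1-\lambda\theta$.

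### 2.2 Subdifferentials, conservative fields and definability

A vector $v$ is a Fréchet subgradient of $f$ at $x$ if $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$. The Mordukhovich subdifferential $\partial_Lf(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. Its convex hull is the Clarke subdifferential $\partial f(x)$. Hence Mordukhovich criticality, $0\in\partial_Lf(x)$, implies Clarke criticality.

A conservative field for $f$ is a locally bounded, graph-closed map $D_f$ with nonempty values that satisfies the chain rule along absolutely continuous curves. It equals $\{\nabla f\}$ almost everywhere [3].

Definability refers to a fixed o-minimal expansion of the real field. We use the standard facts in [20] and the following theorem.

**Proposition 2.1** ([21]). *Let $F_m$ be compact subsets of a fixed ball, taken from one definable family, with $\dim F_m\le j$. If $F_m\to F$ in the Hausdorff metric, then $F$ is definable and $\dim F\le j$.*

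It follows that a locally uniform limit of continuous maps from a definable family is definable. To see this, map their graphs into the open unit ball by $y\mapsto y/\sqrt{1+\|y\|^2}$ and take closures. A second consequence lets us handle quantizers whose errors have no density.

**Lemma 2.2.** *Let $u_m:\mathbb R^n\to\mathbb R$ be uniformly bounded functions from one definable family. If $Z_m\to Z$ in distribution and $Z$ has a density, then $\mathbb Eu_m(Z_m)-\mathbb Eu_m(Z)\to0$.*

### 2.3 Stochastic approximation

The next result is the outcome of the differential-inclusion method; see [22, Theorem 3.6 and Proposition 3.27], [3, Theorem 5] and [1, Section 3.3].

**Lemma 2.3.** *Let $f_i$ and $D_{f_i}$ be definable. Suppose that $\{X_k\}$ is bounded, $X_kP_\perp\to0$, and*

$$\bar x_{k+1}\in\bar x_k-\frac{\eta_k}d\sum_iD_{f_i}(x_{i,k})+M_{k+1}.$$

*Suppose also that, for every $T>0$,*

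$$\lim_{k\to\infty}\ \sup\Big\{\Big\|\sum_{j=k}^{k'}M_{j+1}\Big\|:\ \sum_{j=k}^{k'}\eta_j\le T\Big\}=0.\tag{2.1}$$

*Then $f(\bar x_k)$ converges.*

We also need a routine moment bound.

**Lemma 2.4.** *Let $q\ge2$ and $Z_{k+1}=Z_kB_k+M_{k+1}+J_k$. Here $B_k$ is deterministic with operator norm at most $1-\beta_k$, $\beta_k\in(0,1]$, and the $M_{k+1}$ are martingale differences. Suppose that $\|Z_{k_0}\|_q\le\epsilon_{k_0}$ and*

$$\|M_{k+1}\|_q^2\le\beta_k\epsilon_k^2,\qquad\|J_k\|_q\le\beta_k\epsilon_k,\qquad\epsilon_{k+1}^2\ge(1-\beta_k/2)\epsilon_k^2.$$

*Then $\|Z_k\|_q\le C_q\epsilon_k$ for all $k\ge k_0$.*

## 3 Criticality Guarantees for a General Framework

Throughout this section, the $f_i$ are definable and $L$-Lipschitz on $\mathbb R^n$. Section 3.1 states the assumptions. Section 3.2 describes the losses and the iterates on a small scale. Section 3.3 constructs a correction to $f$, and Section 3.4 uses it to prove the criterion.

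### 3.1 Basic assumptions

Let $\mathcal H$ be the space of maps $H:\mathbb R^n\to\mathbb R^d$ with $H(0)=0$ and $L$-Lipschitz components. It is compact and metrizable under locally uniform convergence. Define

$$H^{x,t}_i(y)=\frac{f_i(x+ty)-f_i(x)}t,\qquad\bar H=\frac1d\sum_iH_i,\qquad\tau_yH=H(y+\cdot)-H(y).$$

The invariant directions of $H$ form the linear subspace

$$S(H)=\{w:\ \tau_{sw}H=H\text{ for all }s\in\mathbb R\}.$$

For $w\in S(H)$ we have $H(y+w)=H(y)+H(w)$. Hence there is $c_H\in S(H)$ with $\bar H(w)=\langle c_H,w\rangle$ on $S(H)$. Translation by $\tau_y$ changes neither $S(H)$ nor $c_H$. Every local loss is affine along $S(H)$, so disagreement does not affect the gradients in these directions.

Consider deterministic scales $t_l>0$ and sequences $z_l\in\mathbb R^n$, $Y_l\ge0$ adapted to a filtration $\{\mathcal G_l\}$. In the applications, $z_l$ is the averaged iterate and $Y_l$ is the consensus error divided by $t_l$. Put

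$$\xi_{l+1}=(z_{l+1}-z_l)/t_l,\qquad H^l=H^{z_l,t_l}.$$

We fix regular conditional laws and discard a null set. A *test sequence at $x^*$* is a sequence of indices $l\to\infty$ and sample points along which $z_l\to x^*$ and $Y_l$ is bounded.

**Assumption 3.1** (at $x^*$). There are constants $C_0\ge1$, $\rho\in(0,1)$, $r_0>0$ and a function $p:\mathbb R^n\to(0,1]$ such that the following hold.

1. The sequence $t_l$ is nonincreasing, $t_l\log l\to0$, $t_{l+1}/t_l\to1$ and $\sum t_l=\infty$. Moreover, $\mathbb E[e^{\|\xi_{l+1}\|}\mid\mathcal G_l]\le C_0$.
2. $Y_{l+1}\le\rho Y_l+\nu_{l+1}$, where $\nu_{l+1}\ge0$ and $\mathbb E[\nu_{l+1}\mid\mathcal G_l]\le C_0$.
3. Along every test sequence, $\liminf\mathbb P(\xi_{l+1}\in\mathbb B(y,r_0)\mid\mathcal G_l)\ge p(y)$ for every $y$.
4. Along every test sequence with $H^l\to H$, we have $\langle w,\mathbb E[\xi_{l+1}\mid\mathcal G_l]\rangle\to-\bar H(w)$ for every $w\in S(H)$.

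Condition 4 prescribes the mean step only in the invariant directions. Across a kink, the mean step may point uphill.

### 3.2 Local analysis of the losses and the consensus error

For the rest of this section, Assumption 3.1 holds at a point $x^*$ with $0\notin\partial_Lf(x^*)$. Let $\mathcal K\subset\mathcal H$ be the set of limits of $H^{x,t}$ as $x\to x^*$ and $t\downarrow0$. Put

$$\mathcal K_j=\{H\in\mathcal K:\dim S(H)\ge j\}.$$

These sets are compact and invariant under every $\tau_y$. We have $\mathcal K_0=\mathcal K$ and $\mathcal K_{n+1}=\emptyset$.

**Lemma 3.2.** *There is $g>0$ such that every $H\in\mathcal K$ has the following properties.*

1. *$\min_{\mathbb B(0,r)}\bar H\le-gr$ for every $r>0$.*
2. *If $y_m\in S(H)^\perp$, $\|y_m\|\to\infty$ and $\tau_{y_m}H\to H'$, then $\dim S(H')>\dim S(H)$.*

*Proof.* Choose $g$ so that all Fréchet subgradients of $f$ near $x^*$ have norm greater than $2g$. For $x$ near $x^*$ and small $s$, we then have $\min_{\mathbb B(x,s)}f\le f(x)-gs$. Otherwise $f+(g/s)\|\cdot-x\|^2$ would attain its minimum over this ball in the interior, giving a Fréchet subgradient of norm less than $2g$. Rescaling and passing to the limit proves (1).

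By Proposition 2.1, each $H_i$ is definable. It is therefore $C^1$ on a definable open set $O$ of full measure. We claim that

$$\langle\nabla H_i(y),y\rangle-H_i(y)=o(\|y\|)\qquad(y\in O,\ \|y\|\to\infty).\tag{3.1}$$

If not, definable choice gives a curve $y(s)\in O$ with $\|y(s)\|=s$ along which the left side is at least $\epsilon s$ in absolute value. This curve is $C^1$ for large $s$. By the monotonicity theorem, the bounded functions $y(s)/s$ and $H_i(y(s))/s$ have limits. By monotonicity and l'Hôpital's rule, $y'(s)$ and $\langle\nabla H_i(y(s)),y'(s)\rangle$ have the same respective limits. Since $\nabla H_i$ is bounded, this is a contradiction.

Pass to a subsequence with $y_m/\|y_m\|\to w$ and $H(y_m)/\|y_m\|\to\ell\in\mathbb R^d$. By (3.1), the derivative of $\tau_{y_m}H$ in the direction $w$ tends to $\ell$ in $L^\infty_{\rm loc}$. Hence $H'(y+sw)=H'(y)+s\ell$, so $w\in S(H')$. Since $S(H)\subset S(H')$ and $w\perp S(H)$, assertion (2) follows. ∎

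To control the disagreement, we observe the process only when $Y_l$ is below a fixed level. Let $\mathcal P$ be a finite $1$-net of $\mathbb B(0,r)$, where $r=(1+L(r_0+1))/g$. Set

$$p_0=\tfrac12\min_{y\in\mathcal P}p(y),\qquad\bar Y=\frac{C_0}{(1-\rho)p_0}.$$

When $Y_l\le\bar Y$, let $l^+$ be the next index with $Y_{l^+}\le\bar Y$. Let $\mu_l$ be the conditional law of $(z_{l^+}-z_l)/t_l$ given $\mathcal G_l$. Denote by $\mathcal A$ the set of limits of $(H^l,\mu_l)$ along test sequences with $Y_l\le\bar Y$, with weak convergence of measures.

**Lemma 3.3.** *The gaps $l^+-l$ have uniformly geometric conditional tails. For some $\delta_0>0$,*

$$\mathbb E\Big[\exp\Big(\delta_0\sum_{j=l+1}^{l^+}\|\xi_j\|\Big)\,\Big|\,\mathcal G_l\Big]\le C\quad\text{on }\{Y_l\le\bar Y\}.\tag{3.2}$$

*The set $\mathcal A$ is compact, and every $(H,\mu)\in\mathcal A$ satisfies*

$$\text{(a) }\int e^{\delta_0\|\xi\|}d\mu\le C,\qquad\text{(b) }\mu\{\bar H\le-1\}\ge p_0,\qquad\text{(c) }\int\langle c_H,\xi\rangle\,d\mu\le-\|c_H\|^2.$$

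*Proof.* Put $\rho_1=(1+\rho)/2$. Condition 2 gives $\mathbb E[Y_{j+1}\mid\mathcal G_j]\le\rho_1\max(Y_j,\bar Y)$. Hence the level $\bar Y$ is reached almost surely, and $\mathbb P(l^+-l>j\mid\mathcal G_l)\le\rho_1^j$.

For $\delta_0\le1/2$, the Cauchy–Schwarz and Jensen inequalities bound the left side of (3.2) by $\sum_{j\ge1}\rho_1^{(j-1)/2}C_0^{\delta_0j}$. This is finite for small $\delta_0$. Property (a) and compactness follow.

By Lemma 3.2(1) and the choice of $r$, there is $y\in\mathcal P$ with $\bar H\le-1$ on $\mathbb B(y,r_0)$. Markov's inequality gives $\mathbb P(l^+>l+1\mid\mathcal G_l)\le p_0$. Condition 3 then gives $\mu(\mathbb B(y,r_0))\ge2p_0-p_0$, which proves (b).

For (c), write

$$\int\langle c_H,\xi\rangle\,d\mu_l=\sum_{j\ge0}\frac{t_{l+j}}{t_l}\,\mathbb E\Big[\mathbf 1_{\{l^+>l+j\}}\big\langle c_H,\mathbb E[\xi_{l+j+1}\mid\mathcal G_{l+j}]\big\rangle\,\Big|\,\mathcal G_l\Big].$$

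The terms are bounded by $C\rho_1^j$. For fixed $j$, the variables $Y_{l+j}$ and $(z_{l+j}-z_l)/t_l$ have bounded conditional first moments. Wherever they stay bounded, we have a test sequence along which every limit of $H^{l+j}$ is a translate of $H$. By condition 4, the inner product therefore tends to $-\|c_H\|^2$ in conditional probability. The term $j=0$ tends to $-\|c_H\|^2$, and every other term has a nonpositive upper limit. ∎

### 3.3 Construction of a corrector

For a bounded upper semicontinuous (u.s.c.) function $V$ on $\mathcal K$, define

$$\mathcal BV(H)=\max\Big\{V(H)-1,\ \sup_{\mu:(H,\mu)\in\mathcal A}\int\big[\bar H(\xi)+V(\tau_\xi H)\big]\,d\mu(\xi)\Big\}.$$

The first entry keeps the value finite when no $\mu$ is available.

For continuous $V$, the integral is continuous on $\mathcal A$ by (a). For u.s.c. $V$, it is a decreasing limit of continuous functions. Since $\mathcal A$ is compact, $\mathcal BV$ is again bounded and u.s.c. The operator $\mathcal B$ is monotone and convex, and it commutes with adding constants. It also restricts to every closed translation-invariant subset of $\mathcal K$. Put $V_R=\mathcal B^R0$.

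**Lemma 3.4.** *Let $\mathcal K'\subset\mathcal K$ be closed and translation invariant. If $V_R(H)\to-\infty$ for every $H\in\mathcal K'$, then some continuous $U:\mathcal H\to\mathbb R$ satisfies $\mathcal BU<U$ on $\mathcal K'$.*

*Proof.* We work on $\mathcal K'$, which we may assume nonempty. The open sets $\{V_R<-1\}$ cover it, so those with $1\le R\le R_0$ already cover it for some $R_0$. The numbers $v_R=\sup_{\mathcal K'}V_R$ therefore satisfy

$$v_R\le-1+\max_{1\le j\le R_0}v_{R-j}\qquad(R\ge R_0).$$

Thus $v_R\to-\infty$. Fix $R$ with $V_R<0$.

Suppose $\varphi_{j+1}$ is continuous and $\mathcal BV_j<\varphi_{j+1}$. Choose continuous functions $V^m>V_j$ that decrease to $V_j$. The compact sets

$$\Big\{(H,\mu)\in\mathcal A:\ H\in\mathcal K',\ \int[\bar H(\xi)+V^m(\tau_\xi H)]\,d\mu\ge\varphi_{j+1}(H)\Big\}$$

decrease to the empty set, and so do the sets $\{V^m-1\ge\varphi_{j+1}\}$. Hence $\varphi_j:=V^m$ satisfies $\mathcal B\varphi_j<\varphi_{j+1}$ for large $m$.

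Starting from $\varphi_R=0$, construct $\varphi_{R-1},\dots,\varphi_0$ in this way, and put $U=\frac1R\sum_{j<R}\varphi_j$. Since $\varphi_0>0$, convexity gives $\mathcal BU<U-\varphi_0/R<U$. Extend $U$ to $\mathcal H$ by Tietze's theorem. ∎

The next proposition is the main step.

**Proposition 3.5.** *There is a continuous $U:\mathcal H\to\mathbb R$ with $\mathcal BU<U$ on $\mathcal K$.*

*Proof.* We prove the statement on $\mathcal K_j$ by downward induction. It is vacuous for $j=n+1$.

Let $U$ be continuous with $\mathcal BU<U$ on $\mathcal K_{j+1}$. By upper semicontinuity, there is $c>0$ such that the relatively open set $\mathcal N=\{\mathcal BU<U-c\}$ contains $\mathcal K_{j+1}$.

Fix $H\in\mathcal K_j$. For $y\in\mathbb R^n$ and any $\mu$ with $(\tau_yH,\mu)\in\mathcal A$, write

$$\Delta\varphi(y)=\int[\varphi(y+\xi)-\varphi(y)]\,d\mu(\xi).$$

It suffices to find $c'\in(0,1]$ and a function $\Theta$, bounded below and of at most linear growth, such that

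$$\Delta(\bar H+\Theta)(y)\le-c'\quad\text{for all such }y\text{ and }\mu.\tag{3.3}$$

Indeed, induction on $R$ then gives $V_R(\tau_yH)\le\Theta(y)-\inf\Theta-c'R$. Since $H\in\mathcal K_j$ is arbitrary, Lemma 3.4 applies to $\mathcal K_j$.

Define

$$\mathcal E=\{y:\tau_yH\notin\mathcal N\},\qquad K(y)=\bar H(y)-\langle c_H,y\rangle,\qquad\psi(y)=K(y)+U(\tau_yH).$$

Both $\tau_yH$ and $K(y)$ depend only on the projection of $y$ onto $S(H)^\perp$. By Lemma 3.2(2), the projection of $\mathcal E$ is bounded. Consequently $K$ and $\psi$ are bounded on $\mathcal E$. Moreover,

$$|\psi(y+\xi)-\psi(y)|\le L\|\xi\|+C,\qquad\Delta\psi(y)\le m-c\quad(y\notin\mathcal E),\tag{3.4}$$

where $m=-\int\langle c_H,\xi\rangle\,d\mu\ge\|c_H\|^2$. If $\mathcal E$ is empty, take $\Theta(y)=U(\tau_yH)$. Otherwise there are two cases.

*Case 1: $c_H\ne0$.* Here motion along the invariant directions supplies the descent. Choose a $C^2$ function $\chi$ with $0\le\chi''\le\delta$, with $\chi'=0$ on $(-\infty,\sup_{\mathcal E}\psi]$, and with $\chi'=1$ near $+\infty$. Then $\Theta=\chi(\psi)-K$ is bounded below. Taylor's formula, (a) and (3.4) give

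$$\Delta(\bar H+\Theta)(y)\le\chi'(\psi(y))(m-c)-m+C\delta\le-\min\{c,\|c_H\|^2\}+C\delta.$$

This also holds on $\mathcal E$, where $\chi'(\psi)=0$. Taking $\delta$ small proves (3.3).

*Case 2: $c_H=0$.* Now $K=\bar H$ and $m=0$, and we use the noise to leave $\mathcal E$. By (a) and (3.4), for small $\delta>0$,

$$\Delta e^{\delta\psi}(y)\le e^{\delta\psi(y)}(-c\delta+C\delta^2)\le0\qquad(y\notin\mathcal E).$$

Choose $\Lambda$ with $\Lambda e^{\delta\psi}\ge2$ on $\mathcal E$. Since $\psi-\bar H$ is bounded, there is $s$ with $\Lambda e^{\delta\psi}\le1$ on $\{\bar H<s+1\}$. Put $\beta=\log(2/p_0)$ and

$$\kappa=2-\min\{1,e^{-\beta(\bar H-s)}\}\in[1,2),\qquad\pi=\min\{\kappa,\Lambda e^{\delta\psi}\}.$$

Where $\Lambda e^{\delta\psi}\le\kappa$, we are outside $\mathcal E$, so $\Delta\pi\le\Lambda\,\Delta e^{\delta\psi}\le0$. At every other point $\bar H\ge s+1$. Applying (b) to $\tau_yH$ there gives

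$$\Delta\pi\le\Delta\kappa\le(1-p_0e^\beta)e^{-\beta(\bar H-s)}=-e^{-\beta(\bar H-s)}.$$

Thus $\Delta\pi\le0$ everywhere. Since $\bar H$ is bounded on $\mathcal E$, the drift $\Delta\pi$ is at most a negative constant there. Also $\Delta\psi\le C$ everywhere. For large $\Lambda'$, the bounded function $\Theta(y)=U(\tau_yH)+\Lambda'\pi(y)$ therefore satisfies (3.3). ∎

### 3.4 Main criterion

**Theorem 3.6.** *Suppose Assumption 3.1 holds at $x^*$ and $0\notin\partial_Lf(x^*)$. Then $x^*$ has a neighborhood that, almost surely on the event that $f(z_l)$ converges, contains no cluster point of $\{z_l\}$.*

*Proof.* Take $U\ge0$ from Proposition 3.5, and choose $c>0$ with $\mathcal BU\le U-2c$ on $\mathcal K$. Define

$$\Psi_l=f(z_l)+t_lU(H^l).$$

Suppose $Y_l\le\bar Y$ and put $\xi=(z_{l^+}-z_l)/t_l$. The map $H^{l^+}$ is $\tau_\xi H^l$ rescaled by the factor $t_{l^+}/t_l$. This factor tends to $1$ in conditional probability, uniformly over sample points. Since $U$ is uniformly continuous,

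$$\frac{\mathbb E[\Psi_{l^+}-\Psi_l\mid\mathcal G_l]}{t_l}\le\int\big[\bar H^l(\xi)+U(\tau_\xi H^l)\big]\,d\mu_l-U(H^l)+o(1).$$

By tightness and the definition of $\mathcal A$, the upper limit of the right side along any test sequence with $Y_l\le\bar Y$ is at most $-2c$. Hence there is $\delta>0$ such that

$$\mathbb E[\Psi_{l^+}-\Psi_l\mid\mathcal G_l]\le-ct_l\quad\text{if }l\ge1/\delta,\ Y_l\le\bar Y,\ \|z_l-x^*\|\le\delta.\tag{3.5}$$

Let $l_1<l_2<\cdots$ be the indices with $Y_l\le\bar Y$. The geometric tails and the martingale strong law give $l_j=O(j)$ almost surely, so $\sum_jt_{l_j}=\infty$. By (3.2) and the Borel–Cantelli lemma, the path length between $l_j$ and $l_{j+1}$ is $O(t_{l_j}\log j)=o(1)$. Thus $\{z_{l_j}\}$ has the same cluster points as $\{z_l\}$.

The increments of $z_{l_j}$ and $\Psi_{l_j}$ have conditional $L^2$ norms at most $C_1t_{l_j}$ for some $C_1$. Put $T=\delta/(8C_1)$. Suppose that $j$ is large and $\|z_{l_j}-x^*\|<\delta/2$. Run the process until the sum of the scales $t_{l_j},t_{l_{j+1}},\dots$ first reaches $T$.

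During this time the predictable part of $z$ moves by at most $\delta/4$. The martingale parts of $z$ and $\Psi$ have conditional second moments $O(Tt_{l_j})=o(1)$. By Doob's inequality and (3.5), with conditional probability at least $1/2$, the observed points stay in $\mathbb B(x^*,\delta)$ and $\Psi$ drops by $cT/2$. In that event $f$ drops by at least $cT/4$.

Let $F_N$ be the event that $\{f(z_{l_j})\}_{j\ge N}$ has oscillation at least $cT/4$. At every late visit to the open ball of radius $\delta/2$, we have shown that $\mathbb P(F_N\mid\mathcal G_{l_j})\ge1/2$. By Lévy's zero–one law, infinitely many visits imply every $F_N$ almost surely. Then $f(z_l)$ does not converge. ∎

## 4 Criticality Guarantees for Methods with Communication Compression

### 4.1 Oracles and compression operators

**Assumption 4.1.** Each $f_i$ is locally Lipschitz and definable, and has a definable convex-valued conservative field $D_{f_i}$. The $i$-th column of $G_k$ is

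$$g_i(x_{i,k},\zeta_{i,k+1})+\sigma\Xi_{i,k+1},\qquad\Xi_{i,k+1}\sim N(0,I),\quad\sigma\ge0.$$

The Borel map $g_i$ is bounded on bounded sets of $x$, uniformly in $\zeta$. Its mean $v_i(x)=\mathbb Eg_i(x,\zeta_i)$ belongs to $D_{f_i}(x)$. The samples, Gaussian vectors and compression seeds are identically distributed over time. They are mutually independent across agents and times, and independent of the initial point.

We use the following classes of compression operators.

- $\mathsf C$ is *unbiased* if $\mathbb E\mathsf C(x)=x$ and its error is bounded on bounded sets. We write $\Gamma(x)$ for the covariance of $\mathsf C(x)$. We write $\mathcal U$ for the set of points at which $\Gamma$ is continuous and positive definite, and call $\mathsf C$ *nondegenerate* if $\mathcal U=\mathbb R^n$.
- $\mathsf C$ is *contractive* if $\|\mathsf C(x)\|\le C\|x\|$ and $\mathbb E\|\mathsf C(x)-x\|^2\le(1-\alpha)^2\|x\|^2$ for some $\alpha\in(0,1]$. It is *surely contractive* if the latter bound holds without the expectation.

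**Example 4.2.** The dithered quantizer is $\mathsf C(x)=h(\operatorname{round}(x/h+u)-u)$, where $h>0$ is fixed and $u$ is uniform on $[-1/2,1/2]^n$. The receivers reproduce $u$ from the sender's seed. Its error is uniform on a cube [23], so it is nondegenerate for every $h$.

The random quantizer of [24], which is used in [1], has a diagonal covariance. Its entries are $(\|x\|/s)^2q_j(1-q_j)$, where $q_j$ is the fractional part of $s|x_j|/\|x\|$. For $n\ge2$, its set $\mathcal U$ is open and has full measure.

Random-$k$ is contractive. Top-$k$ and the identity are surely contractive.

### 4.2 Convergence guarantees

Our conclusions concern bounded runs, so we may localize. Let $\phi$ be a compactly supported semialgebraic $C^1$ function equal to $1$ near a large ball. Replace $f_i$, $g_i$ and $D_{f_i}$ by

$$\phi f_i,\qquad\phi g_i+f_i\nabla\phi,\qquad\phi D_{f_i}+f_i\nabla\phi.$$

For unbiased compression, also multiply the compression error by $\phi(x)$. Runs inside the ball are unchanged.

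After conditioning on the initial point, we may therefore assume in this subsection that the initial point is deterministic, each $f_i$ is $L$-Lipschitz, $\|g_i\|\le L$, and unbiased compression errors are bounded. Let $\mathcal F_k$ be the history up to $X_k$.

**Proposition 4.3.** *Consider (QSDGD+) with $a/2<b\le2a/3$. Define*

$$k_{l+1}=k_l+\Big\lceil\frac{\theta_{k_l}^2}{\eta_{k_l}^2}\Big\rceil,\qquad t_l=\frac{\theta_{k_l}^2}{\eta_{k_l}},\qquad z_l=\bar x_{k_l},\qquad Y_l=\frac{\|X_{k_l}P_\perp\|}{t_l},\qquad\mathcal G_l=\mathcal F_{k_l}.$$

*After finitely many indices are discarded, Assumption 3.1 holds at every $x^*\in\mathcal U$.*

*Proof.* Write $\eta=\eta_{k_l}$, $\theta=\theta_{k_l}$ and $N=k_{l+1}-k_l$. Since $2(a-b)<1$, we have $N=o(k_l)$. The sums over the block $[k_l,k_{l+1})$ therefore satisfy

$$\sum\eta_k\sim t_l,\qquad\sum\theta_k^2\sim t_l^2,\qquad\sum\theta_k\sim\theta^3/\eta^2.\tag{4.1}$$

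With $\Pi_{u,j}=\prod_{k=u}^{j-1}(I-\theta_kQ)$, the recursion gives

$$X_j=X_u\Pi_{u,j}+\sum_{k=u}^{j-1}(\theta_kE_{k+1}A-\eta_kG_k)\Pi_{k+1,j}.\tag{4.2}$$

*Conditions 1 and 2.* The requirements on $t_l$ follow from $2b>a$, $N=o(k_l)$ and (4.1). Within a block, the sum in (4.2) divided by $t_l$ is a bounded term plus a uniformly sub-Gaussian term, by Azuma's inequality. This proves condition 1.

Because $b\le2a/3$, the last sum in (4.1) is bounded away from zero. Hence $\Pi_{k_l,k_{l+1}}$ contracts $\mathbf 1^\perp$ by a factor bounded away from $1$. Multiplying (4.2) by $P_\perp$ proves condition 2. This is the only use of the threshold.

*A central limit theorem.* Start the recursion at a time $u$ in the block, from a deterministic matrix with $\|X_u-z_l\mathbf 1^\top\|=O(t_l)$, where $z_l\to x^*$. Let $m\to\infty$ with $u+m\le k_{l+1}$, and let $e$ be a probability vector. Consider

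$$\frac1{\theta\sqrt m}\sum_{k=u}^{u+m-1}\theta_kE_{k+1}w_k,\qquad w_k=A\Pi_{k+1,u+m}\,e.\tag{4.3}$$

The vectors $w_k$ are nonnegative, and their coordinate sums lie between $\min_i(1-W_{ii})>0$ and $1$. The martingale increments in (4.3) are $O(m^{-1/2})$. Their conditional covariances sum to

$$\frac1m\sum_k\frac{\theta_k^2}{\theta^2}\sum_i(w_k)_i^2\,\Gamma(x_{i,k}).$$

By (4.2), $\Gamma(x_{i,k})\to\Gamma(x^*)$ in $L^1$, uniformly in $k$. The martingale central limit theorem [25, Corollary 3.1] now shows that every subsequence of (4.3) has a further subsequence converging to $N(0,s\Gamma(x^*))$ for some $s>0$.

*Condition 3.* Take $u=k_l$, $m=N$ and $e=\mathbf 1/d$. Then $s=\|A\mathbf 1/d\|^2$, and $\xi_{l+1}$ differs from (4.3) by at most $L+o_{\mathbb P}(1)$. We may take $r_0=L+2$, and take for $p(y)$ the Gaussian measure of $\mathbb B(y,1)$.

*Condition 4.* Let $H^l\to H$ along a test sequence, and let $w\in S(H)$. Choose $m\to\infty$ with $m=o(N)$, and put $h=\eta\sqrt m/\theta\to0$. We can make $h$ tend to zero so slowly that $H^l-H=o(h)$ on every ball. By (4.1), it suffices to show that

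$$\mathbb E[\langle w,v_i(x_{i,j})\rangle\mid\mathcal G_l]\to H_i(w)\tag{4.4}$$

for each agent $i$ and every choice of $j\in[k_l+m,k_{l+1})$.

Put $u=j-m$. By (4.2), $\|X_u-z_l\mathbf 1^\top\|/t_l$ is bounded in conditional probability. By the Markov property and boundedness of $v_i$, we may condition on $X_u$ and assume that this ratio is bounded. Let $e$ be the $i$-th coordinate vector. Then (4.2) reads

$$x_{i,j}=z_l+t_l(y_l+hZ_l).$$

Here $y_l$ is deterministic and bounded, and $Z_l$ equals (4.3) plus $o_{\mathbb P}(1)$. Along a further subsequence of any subsequence, $Z_l$ converges to a nondegenerate Gaussian vector $Z$.

The function $\langle w,v_i\rangle$ lies between the minimum and the maximum of $\langle w,\cdot\rangle$ over $D_{f_i}$. These two functions are bounded and definable, and they agree almost everywhere with $\langle w,\nabla f_i\rangle$. Apply Lemma 2.2 to their translates and dilates. It gives

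$$\mathbb E\langle w,v_i(x_{i,j})\rangle=\mathbb E\langle w,\nabla H^l_i(y_l+hZ)\rangle+o(1).$$

The functions $h^{-1}(H^l_i-H_i)(y_l+h\,\cdot)$ are $2L$-Lipschitz and tend to zero locally uniformly. Their gradients therefore tend to zero weakly-$*$ in $L^\infty$, so we may replace $H^l_i$ by $H_i$ on the right. Finally, $\langle w,\nabla H_i\rangle=H_i(w)$ almost everywhere. This proves (4.4). ∎

For (CHOCO-SGD+), put $R_k=X_k-\hat X_k$ and $E_{k+1}=\hat X_{k+1}-X_k$. Then

$$X_{k+1}=X_k(I-\theta_kQ)-\theta_kE_{k+1}Q-\eta_kG_k,\qquad R_{k+1}=X_{k+1}-X_k-E_{k+1}.$$

For $\theta_k\le1/2$, these identities give

$$\begin{aligned}\|X_{k+1}P_\perp\|&\le(1-\lambda\theta_k)\|X_kP_\perp\|+2\theta_k\|E_{k+1}\|+\eta_k\|G_k\|,\\ \|R_{k+1}\|&\le(1+2\theta_k)\|E_{k+1}\|+2\theta_k\|X_kP_\perp\|+\eta_k\|G_k\|.\end{aligned}\tag{4.5}$$

**Proposition 4.4.** *Consider (CHOCO-SGD+) with a surely contractive operator, $\sigma>0$, $\gamma_k\equiv1$ and $\theta_k\equiv\theta_0\le\alpha\lambda/24$. Put $\bar g_l=\frac1d\sum_ig_i(x_{i,l},\zeta_{i,l+1})$ and*

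$$t_l=\eta_l,\qquad z_l=\bar x_l-\eta_l\bar g_l,\qquad Y_l=\frac{\|X_lP_\perp\|+\frac\lambda4\|R_l\|}{\eta_l}.$$

*Let $\mathcal G_l$ contain $\mathcal F_l$ and all randomness of the next step except $\Xi_{l+1}$. After finitely many indices are discarded, Assumption 3.1 holds at every point. Moreover, $\sup_l\|Y_l\|_q<\infty$ for every $q$.*

*Proof.* Here $\|E_{l+1}\|\le(1-\alpha)\|R_l\|$ and $2\theta_0+8\theta_0/\lambda\le\alpha/2$. Hence (4.5) gives

$$\eta_{l+1}Y_{l+1}\le\big(1-\tfrac12\min\{\lambda\theta_0,\alpha\}\big)\eta_lY_l+2\eta_l\|G_l\|.$$

This proves condition 2 and the moment bound. Conditions 1 and 3 follow from

$$\xi_{l+1}=-\frac\sigma d\sum_i\Xi_{i,l+1}-\frac{\eta_{l+1}}{\eta_l}\bar g_{l+1},\qquad\|\bar g_{l+1}\|\le L.$$

Finally, $x_{i,l+1}=z_l+t_l(y_{i,l}-\sigma\Xi_{i,l+1})$, where $y_{i,l}$ is $\mathcal G_l$-measurable and $\|y_{i,l}\|\le C(1+Y_l)$. Thus $\mathbb E[v_i(x_{i,l+1})\mid\mathcal G_l]$ is a Gaussian average of $\nabla H^l_i$. Its covariance is fixed, and its center is bounded along test sequences. Weak-$*$ convergence of the gradients gives condition 4. ∎

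**Theorem 4.5.** *Suppose Assumption 4.1 holds, and consider either of the following methods from an arbitrary initial point:*

1. *(QSDGD+) with an unbiased operator and $a/2<b\le2a/3$, where $\sigma=0$ is allowed;*
2. *(CHOCO-SGD+) with the parameters of Proposition 4.4, in which case we put $\mathcal U=\mathbb R^n$.*

*Then, almost surely on the event that $\{X_k\}$ is bounded, the agents reach consensus, $f(\bar x_k)$ converges, and every cluster point $x\in\mathcal U$ of $\{\bar x_k\}$ satisfies*

$$0\in\partial_Lf(x)\subset\partial f(x).$$

*Proof.* We work with the localized recursion. For some $\delta>0$ and every $q$, we have $\|X_kP_\perp\|_q\le C_qk^{-\delta}$. In case 1 this follows from Lemma 2.4 with $\beta_k=\lambda\theta_k$ and $\delta=\min\{b/2,a-b\}$, applied from a large index. In case 2 it follows from Proposition 4.4. The Borel–Cantelli lemma gives consensus.

The martingale part $M_{k+1}$ of $\bar x_{k+1}-\bar x_k$ has $L^q$ norm $O(\theta_k)$ in case 1 and $O(\eta_k)$ in case 2. In both cases $\|M_{k+1}\|_q^2\le C_q\eta_kk^{-\delta'}$ for some $\delta'>0$. By Burkholder's inequality, the supremum in (2.1) has $L^q$ norm $O(k^{-\delta'/2})$ for every $q$. Hence (2.1) holds almost surely, and Lemma 2.3 shows that $f(\bar x_k)$ converges.

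The sequences $\{z_l\}$ and $\{\bar x_k\}$ have the same cluster points. In case 1 this follows from (2.1) and (4.1). In case 2 it follows from $\|z_l-\bar x_l\|\le L\eta_l$. In both cases $f(z_l)$ converges.

By Propositions 4.3 and 4.4, Theorem 3.6 applies at every $x^*\in\mathcal U$ with $0\notin\partial_Lf(x^*)$. Countably many of the resulting neighborhoods cover all such points. Letting the localization radius run through the integers completes the proof. ∎

## 5 Sharpness of the Thresholds

Write $x^{(1)}$ for the first coordinate of $x$, and $e_1$ for the first coordinate vector of $\mathbb R^n$. Define

$$f(x)=\frac{\|x+5e_1\|^2}{64},\qquad f_1=f+(d-1)|x^{(1)}|,\qquad f_i=f-|x^{(1)}|\quad(i\ge2),\tag{5.1}$$

and take $D_{f_i}=\partial f_i$. The average of these losses is $f$, whose only critical point is $-5e_1$.

Put $r_k=\eta_k/\theta_k$ and

$$\mathcal X_{k_0}=\{X:\ x_i\in[1,2]^n,\ \|x_i-x_j\|\le r_{k_0}\text{ for all }i,j\}.$$

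This set has nonempty interior and contains every common initialization in $[1,2]^n$.

**Theorem 5.1.** *Fix any network, any $n\ge1$, any $\eta_0,\theta_0>0$, and any oracles for (5.1) that satisfy Assumption 4.1. Consider either of the following methods:*

1. *(QSDGD+) with any unbiased operator and $2a/3<b<a$;*
2. *(CHOCO-SGD+) with $0<b<a$ and $\hat X_{k_0}=X_{k_0}$. Here either $\mathsf C$ is contractive and $\gamma_k=\gamma_0k^{-b'}$ with $\gamma_0>0$ and $0<b'<b$, or $\mathsf C$ is surely contractive and $\gamma_k\equiv1$.*

*Then*

$$\lim_{k_0\to\infty}\ \inf_{X_{k_0}\in\mathcal X_{k_0}}\mathbb P\big(x_{i,k}\to0\text{ for all }i\big)=1,\qquad\text{although }\|\nabla f(0)\|=\tfrac5{32}.$$

*Proof.* Set $g_i$ and the unbiased compression error to zero outside $[-3,3]^n$. We will show that, with probability tending to one, the modified iterates stay in this cube and converge to $0$. All $o(1)$ terms are uniform over $k\ge k_0$ as $k_0\to\infty$.

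*Step 1: the perturbations.* Both methods have the form

$$X_{k+1}=X_k(I-\theta_kQ)-\eta_kv(X_k)+M_{k+1}+J_k,$$

where $v(X)=[v_1(x_1),\dots,v_d(x_d)]$ and the $M_{k+1}$ are martingale differences. In case 1, $\|M_{k+1}\|_q\le C\theta_k$ and $J_k=0$. In case 2, $\|M_{k+1}\|_q\le C\eta_k$ and $J_k=-\theta_kE_{k+1}Q$.

In case 2 we also have $\|E_{k+1}\|\le(1-\gamma_k+\gamma_k\varrho_k)\|R_k\|$. Here the relative compression error $\varrho_k$ is bounded and has conditional mean at most $1-\alpha$. When $\gamma_k\to0$, expanding the $q$-th power gives

$$\|E_{k+1}\|_q\le(1-\alpha\gamma_k/2)\|R_k\|_q$$

for large $k_0$. In the surely contractive case this bound is immediate.

We claim that $\|X_kP_\perp\|_q\le C_1r_k$ and $\|R_k\|_q\le C_2\eta_k/\gamma_k$. If both bounds hold at time $k$, then (4.5) and $\theta_k=o(\gamma_k)$ bound the next values by

$$C_1r_k-(\lambda C_1-C-o(1))\eta_k\quad\text{and}\quad C_2\frac{\eta_k}{\gamma_k}-\Big(\frac{\alpha C_2}2-2C_1-C-o(1)\Big)\eta_k.$$

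The increments of $r_k$ and $\eta_k/\gamma_k$ are $o(\eta_k)$. The claim follows by induction, on choosing $C_1$, then $C_2$, then $k_0$ large. In particular, $\|J_k\|_q\le C\eta_k\theta_k/\gamma_k$.

Define

$$Z_{k_0}=0,\qquad Z_{k+1}=Z_k((1-\theta_k)I-\theta_kQ)+M_{k+1}.$$

Lemma 2.4 with $\beta_k=\theta_k$ gives $\|Z_k\|_q/r_k\le C\theta_k^{3/2}/\eta_k$ in case 1, and $\|Z_k\|_q/r_k\le C\theta_k^{1/2}$ in case 2. By the hypotheses on $b$, both bounds decay polynomially. Take $\delta>0$ small and $q$ large, and apply Markov's inequality and a union bound. With probability tending to one,

$$\|Z_k\|\le k^{-\delta}r_k\quad\text{and}\quad\|J_k\|\le k^{-\delta}\eta_k\qquad\text{for all }k\ge k_0.\tag{5.2}$$

*Step 2: coordinates $2,\dots,n$.* Until the iterates leave the cube, these rows follow a linear recursion with matrix $(1-\eta_k/32)I-\theta_kQ$ and input $M_{k+1}+J_k$. The contribution of the initial point has entries in $[0,2]$ and tends to zero. By Lemma 2.4 with $\beta_k=\eta_k/32$, the contribution of the input has $L^q$ norm $O(k^{-2\delta})$, if $\delta$ is small enough. With probability tending to one, this contribution is at most $k^{-\delta}$ for all $k$. We work on the intersection of this event with (5.2).

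*Step 3: barriers for the first coordinate.* From now on, all matrices are restricted to their first rows. The row vector $u_k=X_k-Z_k$ satisfies

$$u_{k+1}=u_k(I-\theta_kQ)-\eta_kv(X_k)+o(\eta_k),\qquad X_k=u_k+o(r_k).$$

Let $h_i$ be the expected time for the Markov chain $W$ to reach agent $1$ from agent $i$. Then $h_1=0$. For $i\ge2$, we have $h_i\ge1$ and $(hQ)_i=1$. Since $Q\mathbf 1=0$, it follows that $(hQ)_1=-(d-1)$. Define

$$B^-_{i,k}=r_k\Big(\frac{h_i}2-\frac14\Big),\qquad B^+_{i,k}=r_k(h_i+1)+\Big(2-\frac1{16}\sum_{j=k_0}^{k-1}\eta_j\Big)_+.$$

We prove by induction that the gaps $p_k^-=u_k-B_k^-$ and $p_k^+=B_k^+-u_k$ are nonnegative. This holds at $k_0$.

Suppose it holds up to time $k$. Then the iterates have stayed in the cube, and $x_{i,k}\in[-1,3]$ for all $i$. Moreover, $x_{i,k}>0$ for $i\ge2$. The smooth slopes $s_i=(x_{i,k}+5)/32$ lie in $[1/8,1/4]$. The matrix $I-\theta_kQ$ is nonnegative with diagonal entries at least $1-\theta_k$, so

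$$\begin{aligned}p^-_{i,k+1}&\ge(1-\theta_k)p^-_{i,k}+\eta_k\big[-\tfrac12(hQ)_i-v_i(x_{i,k})-o(1)\big],\\ p^+_{i,k+1}&\ge(1-\theta_k)p^+_{i,k}+\eta_k\big[(hQ)_i+v_i(x_{i,k})-\tfrac1{16}-o(1)\big].\end{aligned}$$

We check each agent.

- For $i\ge2$, we have $v_i=s_i-1$. The two brackets are at least $1/4-o(1)$ and $1/16-o(1)$.
- For the lower barrier of agent $1$: if $x_{1,k}<0$, then $v_1=s_1-(d-1)$ and the first bracket is positive. Otherwise $p^-_{1,k}\ge(1/4-o(1))r_k$. This dominates the bracket term, because $\eta_k=o(r_k)$.
- For the upper barrier of agent $1$: if $x_{1,k}>0$, then $v_1=s_1+d-1$ and the second bracket is at least $1/16-o(1)$. Otherwise $p^+_{1,k}\ge(1-o(1))r_k$, which again dominates.

This completes the induction. Both barriers tend to zero, because $r_k\to0$ and $\sum\eta_k=\infty$. Together with Step 2, this shows that all iterates converge to $0$. ∎

In this example, agent $1$ is held at its convex kink. The other agents rest at a distance of order $r_k$ behind it, so they never reach the concave kinks that would cancel it.

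Consequently, for large $k_0$, a common random initialization in $[1,2]^n$ fails with probability close to one. Every initial law with full support fails with positive probability. The theorem includes exact gradients and step-sizes satisfying the asymptotic conditions of [1], so it answers the question raised there in the negative.

Theorems 4.5 and 5.1 together give the classification. Say that a pair $(a,b)$ *guarantees criticality* if, for every problem satisfying Assumption 4.1, every $k_0$ and every initial point, all cluster points of bounded runs are almost surely critical.

**Corollary 5.2.** *Fix any network and any dimension. Both statements below hold for Clarke criticality and for Mordukhovich criticality.*

1. *For (QSDGD+) with a nondegenerate unbiased operator and $a/2<b<a\le1$, criticality is guaranteed if and only if $b\le2a/3$.*
2. *For (CHOCO-SGD+) with a surely contractive operator, $\gamma_k\equiv1$, $\sigma>0$, $\theta_0\le\alpha\lambda/24$ and $0\le b<a\le1$, criticality is guaranteed if and only if $b=0$.*

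## 6 Concluding Remarks

The consensus step-size decides whether these methods can stop at a point created only by the way the objective is split. With nondegenerate unbiased compression, such points are excluded exactly when $\theta_k\gtrsim\eta_k^{2/3}$. Error compensation suppresses the noise responsible for this effect. Gaussian gradient noise then excludes spurious limits when the consensus step-size is constant, but not when it decays polynomially.

The results have several limits. They concern power-law step-sizes, give no rate, and assume bounded iterates, as in [1]. For quantizers whose covariance is singular somewhere, Theorem 4.5 does not cover cluster points outside $\mathcal U$. Some nondegeneracy is necessary: the identity is unbiased, and by Theorem 5.1(2) it fails for every $b>0$. We have not treated momentum or gradient tracking, and their thresholds remain to be determined.

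## Appendix

### A.1 Proof of Lemma 2.2

By Skorokhod's theorem, we may assume that $Z_m\to Z$ almost surely. Fix $s\in\mathbb R$, and let $F_m$ be the topological boundary of $\{u_m>s\}$. These boundaries belong to one definable family and have dimension less than $n$.

Every subsequence has a further subsequence along which, for each integer $r$, the sets $F_m\cap\mathbb B(0,r)$ are eventually empty or converge in the Hausdorff metric. By Proposition 2.1, the limits have measure zero. Hence, almost surely, some ball around $Z$ misses $F_m$ for all large $m$. The indicator of $\{u_m>s\}$ is constant on that ball, so it eventually takes the same value at $Z_m$ and at $Z$.

Thus $\mathbb P(u_m(Z_m)>s)-\mathbb P(u_m(Z)>s)\to0$ for every $s$. Integrating over a bounded interval containing all values of the $u_m$ completes the proof. ∎

### A.2 Proof of Lemma 2.4

Unroll the recursion. Apply Burkholder's and Minkowski's inequalities to the martingale terms, and Minkowski's inequality to the rest. This gives $\|Z_k\|_q\le C_q\sqrt{y_k}+y'_k$, where $y_{k_0}=0$, $y'_{k_0}=\epsilon_{k_0}$ and

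$$y_{k+1}=(1-\beta_k)y_k+\beta_k\epsilon_k^2,\qquad y'_{k+1}=(1-\beta_k)y'_k+\beta_k\epsilon_k.$$

If $y_k\le2\epsilon_k^2$, then $y_{k+1}\le2(1-\beta_k/2)\epsilon_k^2\le2\epsilon_{k+1}^2$. The same induction gives $y'_k\le2\epsilon_k$. ∎
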